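# A complete description of Jeffreys's laws in long-term prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several forecasters issue, and freely revise, probability forecasts for the infinite future, while Sceptic bets against each of them from a separate account. A Jeffreys's law says that the forecasts must be related in a certain way unless Sceptic's capitals become large. This paper determines all such laws, asymptotic and quantitative, in which the requirement on the vector of capitals is Borel and convex. Meeting the requirement against arbitrary forecasters costs exactly as much as meeting it, with full knowledge of the priors, against the least favourable Bayesians who have equivalent priors and report finely rounded posteriors. In particular, the price of a lower bound on the geometric mean of two capitals is given by Hellinger integrals. We derive two new laws, one of which extends Kakutani's law to all horizons at once with an exact threshold. We also show that the rounding cannot be removed, whatever Borel method of testing is used.

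## 1 Introduction

The subject of this paper is the relation between forecasters who all survive testing. Dawid (1984) gave the name *Jeffreys's law* to the principle that such forecasters must come to agree. Its classical instances concern Bayesians whose priors are related by absolute continuity. Their forecasts for the infinite future merge in total variation (Blackwell and Dubins, 1962), and the distances between their one-step-ahead forecasts are square-summable (Kakutani, 1948; Kabanov et al., 1977).

Vovk (2023a) showed that the first of these results needs no priors. His forecasters revise their long-term forecasts as they please. Nevertheless a player called Sceptic can win unbounded sums from one of them unless the forecasts merge. Vovk depicts Jeffreys's law as a family with two known members, the asymptotic Blackwell–Dubins law and the quantitative Kakutani law, and he leaves a place for members not yet found.

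We describe the family as a whole. A law specifies, for each sequence of forecasts, a convex set of acceptable vectors of capitals. Our main result, stated in Sect. 2, computes the initial capital that Sceptic needs to enforce it. The answer involves only Bayesians with mutually absolutely continuous priors. Thus the assumption of absolute continuity, which looks restrictive, loses no generality. Up to rounding, every law proved under it holds in the game with the same constants, and no other laws hold.

The difficulty is that Sceptic may not move money between his accounts. Knowing that the forecasters cannot all be right is not enough, since he must collect evidence against particular forecasters. For Bayesians the likelihood ratio does this. Here there is no likelihood ratio, because the forecasters may react to information for which they have announced no probabilities.

Section 3 applies the main result to obtain two new laws. Section 4 shows that the difficulty is real: without rounding, it may be certain that one of two forecasters is wrong and impossible to say which. Proofs are collected in Sect. 5. Section 6 discusses related work and the origins of the methods, and Sect. 7 concludes.

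## 2 General Jeffreys's law

The observation space $\mathbf Y$ is compact and metrizable, for example finite. The results of this section do not refer to the topology, so they also cover every standard Borel $\mathbf Y$. The set $\mathfrak P(\mathbf Y^\infty)$ of probability measures carries the weak topology, and $P(X):=\int X\,dP$.

Let $\mathcal B_m$ be the set of bounded Borel functions on $\mathbf Y^\infty$ that depend only on the first $m$ coordinates, and put
$$\|P-Q\|_m:=\sup\{|P(X)-Q(X)|:X\in\mathcal B_m,\ |X|\le1\}.$$
As $m\to\infty$, this increases to the total variation distance $\|P-Q\|\in[0,2]$. There are $k\ge2$ forecasters, indexed by $i$. When $k=2$ we call them I and II.

**Protocol 1. Testing $k$ forecasters with initial capital $c$:**

> $\mathcal K^i_1:=c$ for all $i$
>
> FOR $n=1,2,\dots$:
>
> - Each Forecaster $i$ announces $P^i_n\in\mathfrak P(\mathbf Y^\infty)$
> - IF $n>1$: $\mathcal K^i_n:=P^i_n(X^i_{n-1})$ for all $i$
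> - Sceptic announces, for each $i$, a nonnegative $X^i_n\in\bigcup_m\mathcal B_m$ with $P^i_n(X^i_n)\le\mathcal K^i_n$.

The function $X^i_n$ is the payoff of the portfolio, including cash, that Sceptic holds against Forecaster $i$. For finite $\mathbf Y$ it is a finite combination of the tickets of Vovk (2023a), and its nonnegativity is the ban on debt. We write $\mathcal K_n:=(\mathcal K^1_n,\dots,\mathcal K^k_n)$.

The protocol has two versions, corresponding to Sects 2 and 3 of Vovk (2023a). In the *dogmatic* version there are observations $y=(y_1,y_2,\dots)$, and each $P^i_n$ must be concentrated on the sequences beginning with $y_1,\dots,y_{n-1}$. In the *agnostic* version the forecasts are unrestricted. Our results apply to both unless we say otherwise.

A *play* is a permitted sequence of forecasts $\omega=(P^i_n)_{i,n}$. The plays form a compact metrizable space $\Omega$. The first $n$ steps $\omega^n$ of a play are a *situation*. All strategies for Sceptic are Borel. This means that $X^i_n(z)$ is a Borel function of $(\omega^n,z)$, and that there is a Borel integer-valued function $b=b(\omega^n)$ with $X^i_n\in\mathcal B_b$ and $X^i_n\le b$.

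A *law* is a Borel set $C\subseteq\Omega\times[0,\infty)^k$ whose sections $C(\omega)$ are closed, convex and upward closed. Sections may be empty. A strategy *enforces* $C$ if on every play $\omega$ one of the following holds:

- $\mathcal K^i_n\to\infty$ for some $i$;
- the sequence $\mathcal K_n$ is bounded and all its limit points lie in $C(\omega)$.

Let $\operatorname{price}(C)$ be the infimum of the initial capitals from which $C$ can be enforced, with $\inf\emptyset:=\infty$.

We now describe the Bayesians. A *Blackwell–Dubins model* consists of

- a measurable space with a filtration $(\mathcal F_n)$;
- mutually absolutely continuous probability measures $R^1,\dots,R^k$ on it, with expectations $\mathbb E^i$;
- an adapted random play $(Q^i_n)$ such that $Q^i_n(X)$ is an $R^i$-martingale for each $i$ and each bounded Borel $X$.

In the dogmatic version the last condition says that $Q^i_n$ is the conditional distribution of $y$ given $\mathcal F_n$ under $R^i$. The common information $\mathcal F_n$ may contain more than the past observations.

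A *precision* is a Borel function $t$ from situations to positive integers that strictly increases along every play. A *$t$-model* is a Blackwell–Dubins model together with an adapted random play $\omega=(P^i_n)$ such that, almost surely,
$$\|P^i_n-Q^i_n\|_{t(\omega^n)}\le2^{-t(\omega^n)}\qquad\text{for all }i,n.\tag{1}$$
So the forecasters believe $Q^i_n$ and report the rounded forecasts $P^i_n$. The model is *exact* if $P^i_n=Q^i_n$. An exact model is a $t$-model for every $t$.

For a $t$-model $M$, let $\operatorname{price}_M(C)$ be the infimum of $\max_i\mathbb E^ie^i$ over the random vectors $e$ such that $e\in C(\omega)$ almost surely. Up to scaling, $e^i$ is an e-variable for testing $R^i$. It may use everything in the model, including the likelihood ratios.

**Theorem 2.** *For every law $C$,*
$$\operatorname{price}(C)=\inf_t\ \sup_M\ \operatorname{price}_M(C),\tag{2}$$
*where $t$ ranges over the precisions and $M$ over the $t$-models.*

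Three kinds of law deserve separate statements. We say that Sceptic can *force* $E\subseteq\Omega$ if he can make at least one capital tend to infinity on every play outside $E$.

**Corollary 3.**

(a) *Sceptic can force a Borel set $E$ if and only if, for some precision $t$, we have $\omega\in E$ almost surely in every $t$-model.*

(b) *Let $k=2$ and let $F:\Omega\to[0,\infty]$ be Borel. The infimum of the initial capitals from which Sceptic can guarantee $\liminf_n\sqrt{\mathcal K^{\rm I}_n\mathcal K^{\rm II}_n}\ge F$ is*
$$\inf_t\sup_M\int F(\omega)\sqrt{dR^{\rm I}\,dR^{\rm II}}.$$

(c) *Let $k=2$ and let $A\subseteq\Omega$ be Borel. The infimum of the initial capitals from which Sceptic can guarantee $\liminf_n(\mathcal K^{\rm I}_n+\mathcal K^{\rm II}_n)\ge1$ on $A$ is*
$$\inf_t\sup_M\inf_\varphi\ \max\bigl(\mathbb E^{\rm I}[\varphi1_A(\omega)],\ \mathbb E^{\rm II}[(1-\varphi)1_A(\omega)]\bigr),$$
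*where $\varphi$ ranges over the random variables with values in $[0,1]$.*

Part (a) covers laws of the Blackwell–Dubins type, and part (b) covers laws of the Kakutani type.

To interpret (c), imagine a judge who must accuse one of the forecasters whenever $A$ happens. If she knows the model, she accuses Forecaster I with probability $\varphi$, and the inner infimum is her minimax probability of a false accusation. If she does not know the model, she can take $\varphi:=\min(1,\limsup_n\mathcal K^{\rm I}_n)$. A correct forecaster is then accused with probability at most the initial capital, whatever the other one does. So, in the worst case and up to rounding, knowing the model is of no help to her.

## 3 Two new special cases

From now on $k=2$, except in the proof of Theorem 2. Rounding is harmless for laws that bound distances between forecasts. Let $t^*$ be the smallest precision such that
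$$\|P^{\rm I}_n-P^{\rm II}_n\|_{t^*(\omega^n)}\ge\|P^{\rm I}_n-P^{\rm II}_n\|-2^{-n}.$$
Since $t^*(\omega^n)\ge n$, condition (1) shows that in every $t^*$-model
$$\|P^{\rm I}_n-P^{\rm II}_n\|_m\le\|Q^{\rm I}_n-Q^{\rm II}_n\|_m+3\cdot2^{-n}\qquad\text{for all }m,n.\tag{3}$$

In the agnostic version Vovk (2023a) proves merging under the assumption that $P^{\rm I}_n-P^{\rm II}_n\to0$ weakly. Our first law needs no assumption of agreement.

**Theorem 4.** *Sceptic can force the following: the forecasts $P^{\rm I}_n$ and $P^{\rm II}_n$ have weak limits $P^{\rm I}_\infty$ and $P^{\rm II}_\infty$, and*
$$\|P^{\rm I}_n-P^{\rm II}_n\|\to\|P^{\rm I}_\infty-P^{\rm II}_\infty\|.$$

Both of Vovk's theorems are the case where $\mathbf Y$ is finite and the limits coincide.

Our second law is for the dogmatic version. For $n<m$ put
$$d(n,m):=\|P^{\rm I}_n-P^{\rm II}_n\|_{m-1}.$$
This is the disagreement at step $n$ about the observations in the *window* $[n,m)$. For $p>0$ and a nonincreasing $w:\mathbb N\to(0,\infty)$, put
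$$V_{p,w}:=\sup_{n_1<\dots<n_r}\ \sum_{j<r}w(n_{j+1}-n_j)\,d(n_j,n_{j+1})^p,\qquad W:=\sum_{j\ge0}w(2^j).$$
The supremum is over all finite increasing sequences. The windows may therefore have any lengths, and they are chosen with hindsight.

**Theorem 5.**

(a) *If $W\le1$, Sceptic can guarantee from initial capital $1$ that*
$$\liminf_{n\to\infty}\bigl(\ln\mathcal K^{\rm I}_n+\ln\mathcal K^{\rm II}_n\bigr)\ge10^{-6}\,V_{2,w}-4.\tag{4}$$

(b) *If $|\mathbf Y|\ge2$, Sceptic can force $V_{p,w}<\infty$ if and only if $p\ge2$ and $W<\infty$.*

For example, windows of length $l$ may be given the weight $(\ln(l+1))^{-1-\epsilon}$ for any $\epsilon>0$, but not the weight $1/\ln(l+1)$. The constants in (4) have not been optimized.

## 4 Rounding cannot be avoided

One might hope to remove the rounding from Theorem 2 by giving Sceptic more moves. No such extension works as long as the resulting tests are Borel.

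Consider the dogmatic version with $\mathbf Y=\{0,1\}$. Call a Borel set $N\subseteq\Omega$ a *valid rejection region* for Forecaster $i$ if $R(N)=0$ for every probability measure $R$ on $\Omega$ under which each $P^i_n$ is the conditional distribution of $y$ given $\omega^n$. The event $\mathcal K^i_n\to\infty$ is an example, for any strategy.

**Theorem 6.** *There is a Borel set $A\subseteq\Omega$ that has probability zero in every exact model but is not contained in $N^{\rm I}\cup N^{\rm II}$ for any valid rejection regions $N^{\rm I}$ and $N^{\rm II}$ for the two forecasters.*

Thus even access to all valid tests of each forecaster does not deliver all the laws that Bayesians obey jointly.

## 5 Proofs

We use three standard results.

- *Choquet's theorem* (Kechris, 1995, Theorem 30.13). A capacity on a compact metrizable space is a finite increasing function of arbitrary subsets that is continuous along increasing sequences of sets and along decreasing sequences of compact sets. The capacity of an analytic set is the supremum of the capacities of its compact subsets.
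- *Sion's (1958) theorem.* Let a real function be affine and upper semicontinuous in a variable ranging over a compact convex set, and affine and continuous in a variable ranging over a convex set. Then the supremum over the first variable commutes with the infimum over the second.
- *The Arsenin–Kunugui theorem* (Kechris, 1995, Theorem 18.18). A Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection.

Conditional means of random probability measures are understood as random probability measures.

We also need a standard stopping device. Given a capital process $\mathcal K^i$, let $\tau_j$ be the first $n$ with $\mathcal K^i_n\ge2^j$. The *stopped mixture* $\sum_{j\ge1}2^{-j}\mathcal K^i_{n\wedge\tau_j}$ is again a capital process, and each of its moves is a constant plus a multiple of the original move. It tends to infinity if $\mathcal K^i$ is unbounded, and it is bounded otherwise. Adding a small multiple of it to each account gives the following.

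$(*)$ *If a strategy starts from $c$ and, on every play $\omega$, all limit points of $\mathcal K_n$ in $[0,\infty)^k$ lie in $C(\omega)$, then $\operatorname{price}(C)\le c$.*

### 5.1 Proof of the inequality $\ge$ in Theorem 2

Take a strategy that enforces $C$ from $c$, and let $\epsilon>0$. Put $b_n:=\max_{m\le n}b(\omega^m)$. Choose a precision with $t(\omega^n)\ge b_n$ and $b_n2^{-t(\omega^n)}\le\epsilon2^{-n}$. In any $t$-model, (1) and the martingale property give
$$\mathbb E^i[\mathcal K^i_{n+1}\mid\mathcal F_n]\le Q^i_n(X^i_n)+\epsilon2^{-n-1}\le\mathcal K^i_n+3\epsilon2^{-n-1}.$$
Hence $\mathcal K^i_n+3\epsilon2^{-n}$ is a nonnegative $R^i$-supermartingale. It has a finite limit $e^i$ with $\mathbb E^ie^i\le c+2\epsilon$. The measures are equivalent, so all $k$ limits exist almost surely, and then $e\in C(\omega)$. Therefore $\operatorname{price}_M(C)\le c+2\epsilon$.

### 5.2 A game with fees

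For the opposite inequality we first solve a game that is harder for Sceptic and has better compactness properties.

At step $n$ a *label* $u_n\in\mathbb N\cup\{\infty\}$ is announced together with the forecasts. The labelled plays $\bar\omega$ form a compact metrizable space $\bar\Omega$. Let $\mathcal F_n$ be generated by $\bar\omega^n$. The *level* is $\ell_n:=u_1+\dots+u_n$, where an infinite label counts as $1$. Levels strictly increase, and the sets $\{\ell_n\ge l\}$ are open.

Sceptic must now choose nonnegative $X^i_n\in\mathcal B_{\ell_n}$ whose *cost*
$$P^i_n(X^i_n)+2^{-\ell_n}\operatorname{osc}X^i_n,\qquad\operatorname{osc}X:=\sup X-\inf X,$$
is at most $\mathcal K^i_n$. Capitals are updated as before. The constraint implies
$$\sup X^i_n\le(1+2^{\ell_n})\,\mathcal K^i_n.\tag{5}$$
The cost is sublinear, so (5) shows that countable mixtures of strategies with the same initial capital are strategies.

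Let $\Lambda$ be the simplex of probability vectors in $\mathbb R^k$, and let $D:=\bar\Omega\times\Lambda$. A strategy *covers* a function $g:D\to[0,\infty]$ if
$$\liminf_n\ \lambda\cdot\mathcal K_n(\bar\omega)\ge g(\bar\omega,\lambda)\qquad\text{for all }(\bar\omega,\lambda)\in D.$$
Sceptic is never told $\lambda$. Let $I(g)$ be the infimum of the initial capitals from which $g$ can be covered.

Let $\mathcal H^i$ be the convex cone of finite sums of the continuous functions
$$\phi(\bar\omega^n)\bigl(P^i_{n+1}(f)-P^i_n(f)-2^{-l}\bigr).\tag{6}$$
Here $n,l\in\mathbb N$, the function $f\in\mathcal B_l$ is continuous with values in $[0,1]$, and $\phi\ge0$ is continuous and vanishes outside $\{\ell_n\ge l\}$.

For a probability measure $\mu$ on $D$, let $\mu^i$ be the marginal on $\bar\Omega$ of the measure $\lambda_i\mu$. Let $\mathcal D$ consist of the $\mu$ with $\int H\,d\mu^i\le0$ for all $i$ and all $H\in\mathcal H^i$. This set is compact. It is nonempty, since all forecasts may equal one fixed point mass. Put $J(g):=\sup_{\mu\in\mathcal D}\int g\,d\mu$.

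**Proposition 7.** *$I(g)=J(g)$ for every Borel $g:D\to[0,\infty]$.*

**Lemma 8.** *For Borel $g$ we have $J(g)\le I(g)$, with equality if $g$ is bounded and upper semicontinuous.*

*Proof.* Let $\mu\in\mathcal D$ and $\mu^i\ne0$. Let $\bar P^i_n$ be the conditional mean of $P^i_{n+1}$ given $\mathcal F_n$ under $\mu^i$. Varying $\phi$ in (6), we get $\bar P^i_n(f)\le P^i_n(f)+2^{-l}$ almost everywhere on the open set $\{\ell_n\ge l\}$. Now vary $l$, and let $f$ range over countable dense sets. We obtain, $\mu^i$-almost everywhere,
$$|\bar P^i_n(X)-P^i_n(X)|\le2^{-\ell_n}\operatorname{osc}X\qquad\text{for all }X\in\mathcal B_{\ell_n}.\tag{7}$$
So $\mathcal K^i$ is a $\mu^i$-supermartingale for every strategy. Hence $\int\lambda\cdot\mathcal K_n\,d\mu\le c$, and Fatou's lemma gives $J(g)\le I(g)$.

Now let $g$ be bounded and upper semicontinuous. By Sion's theorem,
$$J(g)=\sup_\mu\inf_H\int(g-\lambda\cdot H)\,d\mu=\inf_H\max_D\,(g-\lambda\cdot H),$$
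where $\mu$ ranges over all probability measures on $D$ and $H$ over $\prod_i\mathcal H^i$. For $c>J(g)$ we therefore have an $H$ with $c+\lambda\cdot H\ge g$. Taking the vertices of $\Lambda$ shows that $c+H^i\ge0$.

It remains to realize $c+H^i$ as an eventual capital. Drop the index $i$ and group the terms (6) by $n$:
$$H=\sum_n\bigl(P_{n+1}(\xi_n)-P_n(\xi_n)-a_n\bigr).$$
The sum is finite, $\xi_n\in\mathcal B_{\ell_n}$ and $a_n$ depend only on $\bar\omega^n$, and $a_n\ge2^{-\ell_n}\operatorname{osc}\xi_n$. Let $S_n$ be $c$ plus the first $n-1$ terms, and put
$$Y_n:=S_n+\xi_n-P_n(\xi_n)-a_n.$$
The cost of $Y_n$ is at most $S_n$, and $P_{n+1}(Y_n)=S_{n+1}$.

Let $z\in\mathbf Y^\infty$, beginning with $y_1,\dots,y_{n-1}$ in the dogmatic version. All forecasters may announce $\delta_z$ from step $n+1$ on. On that play $0\le c+H\le Y_n(z)$. Both $P_n$ and $P_{n+1}$ are concentrated on such $z$. Therefore the moves $\max(Y_n,0)$ are permitted and produce the capitals $S_n$. ∎

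The next lemma is the main step. Its second stage deals with the separate accounts.

**Lemma 9.** *If arbitrary functions $g_j:D\to[0,\infty]$ increase to $g$, then $I(g_j)\to I(g)$.*

*Proof.* We may assume $\sup_jI(g_j)<c<\infty$. For each $j$ fix a strategy covering $g_j$ from $c$. Let $\mathcal S_l$ be the set of finite convex combinations, with rational weights, of the strategies numbered $j\ge l$. These sets are countable and decreasing, and every $S\in\mathcal S_l$ covers $g_l$. Enumerate $\mathcal S_1$, and write $\mathcal K^S$ and $X^S$ for the vectors of capitals and moves of $S$.

*Stage 1.* We construct a strategy starting from $c$, with capitals $\mathcal K^*$, such that in every situation $s$ all the sets
$$\mathcal S_l(s):=\{S\in\mathcal S_l:\ \mathcal K^{S,i}(s)\le\mathcal K^{*,i}(s)+1/l\text{ for all }i\}$$
are nonempty. This holds at step $1$. Suppose it holds in a situation $s$ at step $n$.

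The sets $\mathcal S_l(s)$ decrease in $l$ and are closed under taking midpoints. By (5), the moves at $s$ of their elements are uniformly bounded. Regard these moves as elements of the Hilbert space $\bigoplus_iL^2(P^i_n)$. The numbers $r_l:=\inf_{S\in\mathcal S_l(s)}\|X^S\|^2$ increase to a finite limit $r$.

For $q\in\mathbb N$, let $l(q)$ be the least $l\ge q$ with $r_l\ge r-4^{-q}$. Let $S_q$ be the first element of $\mathcal S_{l(q)}(s)$ with $\|X^{S_q}\|^2\le r+4^{-q}$. The parallelogram identity gives
$$\|X^{S_q}-X^{S_{q+1}}\|^2\le8\cdot4^{-q}.$$
Hence $X^{S_q,i}$ converges $P^i_n$-almost surely.

Sceptic plays the pointwise upper limit $X^{*,i}:=\limsup_qX^{S_q,i}\in\mathcal B_{\ell_n}$. We have
$$P^i_n(X^{*,i})=\lim_qP^i_n(X^{S_q,i}),\qquad\operatorname{osc}X^{*,i}\le\limsup_q\operatorname{osc}X^{S_q,i},$$
so the cost of this move is at most $\mathcal K^{*,i}(s)$. Whatever the next forecasts are, the reverse Fatou lemma gives
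$$P^i_{n+1}(X^{*,i})\ge\limsup_qP^i_{n+1}(X^{S_q,i}).$$
So in the next situation $s'$ each $\mathcal S_l(s')$ contains $S_q$ for all large $q$. Every choice made is the first item of a countable list that satisfies a Borel condition, so the strategy is Borel.

*Stage 2.* Fix $l\in\mathbb N$, a rational $\nu\in\Lambda$ and rationals $0<a<b$. Choose $\theta>0$ with $\theta a\le1/2$ and $\theta k(b+ka)^2\le(b-a)/2$. We define a strategy with capitals $\tilde{\mathcal K}$ that starts from $1$ and works in rounds.

It holds cash until a step $n$ at which $\nu\cdot\mathcal K^S_n<a$ for some $S\in\mathcal S_l$. It takes the first such $S$. In each account it then holds cash and a nonnegative multiple of $S$, so that
$$\tilde{\mathcal K}^i_m=\tilde{\mathcal K}^i_n\bigl(1+\theta\nu_i(\mathcal K^{S,i}_m-\mathcal K^{S,i}_n)\bigr).$$
This is permitted because $\theta\nu_i\mathcal K^{S,i}_n\le1/2$. The round ends at the first $m$ with $\nu\cdot\mathcal K^S_m>b$, and the strategy starts waiting again.

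A completed round multiplies the capitals by factors $1+\theta v_i$, where $v_i\ge-a$ and $\sum_iv_i\ge b-a$. To bound their product from below, we may decrease the $v_i$, keeping $v_i\ge-a$, until their sum is $b-a$. Then $|v_i|\le b+ka$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\sum_i\ln(1+\theta v_i)\ge\theta(b-a)-\theta^2k(b+ka)^2\ge\theta(b-a)/2.$$
Accounts with $\nu_i=0$ never change. So if infinitely many rounds are completed, some $\tilde{\mathcal K}^i$ with $\nu_i>0$ is unbounded.

Pass to stopped mixtures, and mix with positive weights over all $(l,\nu,a,b)$. Call the resulting capitals $\mathcal K^{**}$.

*Stage 3.* We claim that $\mathcal K^*+\epsilon\mathcal K^{**}$ covers $g$ for every $\epsilon>0$. Suppose that $\liminf_n\lambda\cdot\mathcal K^*_n<g$ at a point $(\bar\omega,\lambda)$. Choose $l$ and rationals $a,b$ with
$$\liminf_n\lambda\cdot\mathcal K^*_n<a<b<g_l(\bar\omega,\lambda).$$
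Choose a rational $\nu\in\Lambda$ with the same support as $\lambda$. If the ratios $\nu_i/\lambda_i$ on this support are close enough to $1$, then
$$\liminf_n\nu\cdot\mathcal K^*_n<a,\qquad\liminf_n\nu\cdot\mathcal K^S_n>b\quad\text{for all }S\in\mathcal S_l.$$
By the first inequality and Stage 1, the strategy with parameters $(l,\nu,a,b)$ never waits forever. By the second, it completes every round that it starts. Hence $\lambda\cdot\mathcal K^{**}_n\to\infty$. This proves the claim, and $I(g)\le c+\epsilon$. ∎

*Proof of Proposition 7.* For $A\subseteq D\times[0,1]$ put $g_A(x):=\sup\{r:(x,r)\in A\}$, with $\sup\emptyset:=0$, and let $\gamma(A):=I(g_A)$. By Lemma 9, $\gamma$ is continuous along increasing sequences.

If compact sets $A_j$ decrease to $A$, the functions $g_{A_j}$ are upper semicontinuous and decrease to $g_A$. Compactness of $\mathcal D$ gives $J(g_{A_j})\to J(g_A)$, and so $\gamma(A_j)\to\gamma(A)$ by Lemma 8. Thus $\gamma$ is a capacity.

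For a Borel $g\le1$, apply Choquet's theorem to $\{(x,r):r\le g(x)\}$. With $A$ ranging over the compact subsets of this set,
$$I(g)=\sup_AI(g_A)=\sup_AJ(g_A)\le J(g).$$
Scaling and Lemma 9 extend this to every Borel $g\ge0$. The opposite inequality is in Lemma 8. ∎

### 5.3 Proof of the inequality $\le$ in Theorem 2

Fix a precision $t$ and a finite $c>\sup_M\operatorname{price}_M(C)$, where $M$ ranges over the $t$-models. We show that $\operatorname{price}(C)\le c$.

Put $G(\omega,\lambda):=\inf_{x\in C(\omega)}\lambda\cdot x$. This function is Borel by the Arsenin–Kunugui theorem. A point $x\in[0,\infty)^k$ lies in $C(\omega)$ if and only if $\lambda\cdot x\ge G(\omega,\lambda)$ for all strictly positive $\lambda\in\Lambda$. This is clear if $C(\omega)$ is empty. Otherwise a point outside $C(\omega)$ is strictly separated from it by a nonnegative vector, and the separation survives a small increase of that vector's coordinates.

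Call $\bar\omega$ *proper* if $\ell_n=t(\omega^n)+3$ for all $n$. Let $g(\bar\omega,\lambda):=G(\omega,\lambda)$ if $\bar\omega$ is proper and $\lambda$ is strictly positive, and let $g:=0$ otherwise. In Protocol 1 Sceptic can supply proper labels himself and follow a strategy for the game with fees. So $(*)$ and Proposition 7 give
$$\operatorname{price}(C)\le I(g)=J(g).$$

Take $\mu\in\mathcal D$ with $\int g\,d\mu>0$, so that all $\mu^i\ne0$. It remains to prove $\int g\,d\mu\le c$. We do this by turning $\mu$ into a $t$-model.

Let $\Pi^i$ be the weak limit of $P^i_n$ where it exists, and a fixed probability measure elsewhere. In the dogmatic version $\Pi^i=\delta_y$ always. Let $f\in\mathcal B_l$ be continuous with $|f|\le1$. By (7), on $\{\ell_n\ge l\}$ the conditional drift of $P^i_m(f)$ at step $m\ge n$ is at most $2^{1-\ell_n-(m-n)}$ in absolute value. These drifts are summable and $\ell_n\ge n$, so $P^i_m(f)$ converges $\mu^i$-almost everywhere. Using countable dense sets of $f$, we see that $\mu^i$-almost everywhere the weak limit exists and
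$$\bigl\|\mathbb E_{\mu^i}[\Pi^i\mid\mathcal F_n]-P^i_n\bigr\|_{\ell_n}\le4\cdot2^{-\ell_n}.\tag{8}$$

Next we make the measures equivalent. Let $\rho:=\sum_i\mu^i$, a probability measure, and let $L^i_n$ be the density of $\mu^i$ with respect to $\rho$ on $\mathcal F_n$. Fix $\delta\in(0,1)$. Let $\tau$ be the first $n$ at which $\min_iL^i_n<\delta$ or $\ell_n\ne t(\omega^n)+3$. Put $\eta:=\delta2^{-\ell_\tau}$ if $\tau<\infty$, and $\eta:=0$ otherwise.

Let $R^i$ be the normalization of $\mu^i+\eta\rho$. Its density with respect to $\rho$ is proportional to $L^i_\infty+\eta$, which is positive almost surely. So every $R^i$ is equivalent to $\rho$. Put $Q^i_n:=\mathbb E^i[\Pi^i\mid\mathcal F_n]$, choosing versions that form a play. This defines a Blackwell–Dubins model on $\bar\Omega$.

On $\{\tau>n\}$, the measure $Q^i_n$ is a mixture of $\mathbb E_{\mu^i}[\Pi^i\mid\mathcal F_n]$ and another probability measure. The weight of the latter is at most
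$$\mathbb E_\rho[\eta\mid\mathcal F_n]/L^i_n\le2^{-\ell_n}.$$
Since $L^i_n\ge\delta$ on this event, (8) holds $\rho$-almost surely on it. Hence, on $\{\tau>n\}$,
$$\|Q^i_n-P^i_n\|_{\ell_n}\le6\cdot2^{-\ell_n}\le2^{-t(\omega^n)}.$$
Let the forecasters report $P^i_n$ for $n<\tau$ and $Q^i_n$ for $n\ge\tau$. We obtain a $t$-model whose reported play is $\omega$ on $\{\tau=\infty\}$.

By the choice of $c$, there is a nonnegative random vector $e$ with all $\mathbb E^ie^i\le c$ and with $e\in C(\omega)$ almost surely on $\{\tau=\infty\}$. Therefore
$$\int_{\{\tau=\infty\}}g\,d\mu\le\int\lambda\cdot e\,d\mu=\sum_i\int e^i\,d\mu^i\le c\sum_i\bigl(\mu^i(\bar\Omega)+\delta\bigr)=c(1+k\delta).$$

As $\delta\downarrow0$, the event $\{\tau=\infty\}$ increases to the set of proper plays with $\inf_{i,n}L^i_n>0$. We have $\inf_nL^i_n>0$ almost everywhere under $\mu^i$. So this set contains $\mu$-almost every point at which $g>0$. Monotone convergence gives $\int g\,d\mu\le c$, which completes the proof of Theorem 2. ∎

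### 5.4 Proof of Corollary 3

For (a), take $C(\omega):=[0,\infty)^k$ on $E$ and $C(\omega):=\emptyset$ elsewhere. Then $\operatorname{price}_M(C)$ is $0$ if $E$ holds almost surely in $M$, and is infinite otherwise. By $(*)$ and scaling, Sceptic can force $E$ exactly when $\operatorname{price}(C)<\infty$.

For (b) and (c), take respectively
$$C(\omega):=\{x:\sqrt{x_1x_2}\ge F(\omega)\},\qquad C(\omega):=\{x:x_1+x_2\ge1_A(\omega)\}.$$
By $(*)$, and since a little cash can be added to each account, the infima of initial capitals in the corollary equal $\operatorname{price}(C)$.

In (b), the Cauchy–Schwarz inequality gives $\operatorname{price}_M(C)\ge\int F\sqrt{dR^{\rm I}dR^{\rm II}}$. If the integral is finite, equality is attained by
$$e^{\rm I}:=F\sqrt{dR^{\rm II}/dR^{\rm I}},\qquad e^{\rm II}:=F\sqrt{dR^{\rm I}/dR^{\rm II}}.$$
In (c), each $\varphi$ gives an admissible $e:=1_A\,(\varphi,1-\varphi)$. Each admissible $e$ dominates the vector obtained in this way from $\varphi:=\min(e^{\rm I},1)$. ∎

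### 5.5 Proof of Theorem 4

Consider a Blackwell–Dubins model. Let $\mathbb E$ be expectation under $\rho:=(R^{\rm I}+R^{\rm II})/2$, and let a subscript $n$ on an expectation denote conditioning on $\mathcal F_n$. For $1\le n\le\infty$ let $L_n$ be the density of $R^{\rm I}$ with respect to $\rho$ on $\mathcal F_n$, and put $L_0:=1$. Then $L$ is a martingale with values in $(0,2)$, and $h_n:=\sqrt{L_n(2-L_n)}$ is a supermartingale with values in $(0,1]$.

For $n\le m\le\infty$ and an $\mathcal F_m$-measurable $Y$ with $|Y|\le1$, Bayes's formula gives
$$|\mathbb E^{\rm I}_nY-\mathbb E^{\rm II}_nY|\le\mathbb E_n\left|\frac{L_m}{L_n}-\frac{2-L_m}{2-L_n}\right|=\frac2{h_n^2}\,\mathbb E_n|L_m-L_n|.\tag{9}$$

By martingale convergence, $Q^i_n$ has a weak limit $\Pi^i$ almost surely, and $Q^i_n=\mathbb E^i_n\Pi^i$. Apply (9) to $Y=\Pi^{\rm II}(f)$ for a countable dense set of continuous $f$ with $|f|\le1$. This gives
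$$\|Q^{\rm I}_n-Q^{\rm II}_n\|\le\mathbb E^{\rm I}_n\|\Pi^{\rm I}-\Pi^{\rm II}\|+\frac2{h_n^2}\bigl(\mathbb E_nL_\infty^2-L_n^2\bigr)^{1/2}.$$
Since $h_\infty>0$, the right-hand side tends to $\|\Pi^{\rm I}-\Pi^{\rm II}\|$ almost surely.

In a $t^*$-model the reports $P^i_n$ have the same weak limits as the $Q^i_n$. By (3),
$$\limsup_n\|P^{\rm I}_n-P^{\rm II}_n\|\le\|\Pi^{\rm I}-\Pi^{\rm II}\|.$$
The matching lower bound holds because total variation distance is weakly lower semicontinuous. Now apply Corollary 3(a). ∎

### 5.6 Proof of Theorem 5

*Part (a).* We first work in an exact model, with the notation of Sect. 5.5. Put
$$U:=\sum_{j\ge0}w(2^j)\sum_{r\in\{0,2^j,2\cdot2^j,\dots\}}\ \sup_n\bigl(\mathbb E_n|L_{r+3\cdot2^j}-L_r|\bigr)^2.$$
For each $j$, every increment of $L$ enters at most three terms of the inner sum. Doob's $L^2$ inequality and the orthogonality of increments give
$$\mathbb EU\le4\cdot3\,W\,\mathbb E(L_\infty-1)^2\le12.$$

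Consider a window $[n,m)$ with $2^j\le m-n<2^{j+1}$. Put $r:=2^j\lfloor n/2^j\rfloor$ and $r':=r+3\cdot2^j$, so that $r\le n<m\le r'$. By (9),
$$d(n,m)\le\frac2{h_n^2}\mathbb E_n|L_{r'}-L_n|\le\frac4{h_n^2}\mathbb E_n|L_{r'}-L_r|.$$
Disjoint windows have different pairs $(j,r)$. So, for any disjoint windows starting at steps with $h_n>1/4$,
$$\sum w(m-n)\,d(n,m)^2\le2^{12}U.\tag{10}$$

Let $a:=2^{18}$. For a stopping time $\sigma$, let $\sigma'$ be the first $N$ such that the sum in (10) exceeds $a$ for some disjoint windows with $\sigma\le n<m\le N$. We claim that
$$\mathbb E[h_{\sigma'};\,\sigma'<\infty]\le\tfrac12\,\mathbb E[h_\sigma;\,\sigma<\infty].\tag{11}$$

We first bound the left-hand side by $1/2$. The event that $h_n\le1/4$ for some $n\le\sigma'$ contributes at most $1/4$, by optional stopping. On the rest of $\{\sigma'<\infty\}$ we have $U>64$ by (10), and this has probability at most $12/64<1/4$.

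Now let $\kappa:=\mathbb E[h_\sigma;\sigma<\infty]$, which we may assume positive. Multiply $R^{\rm I}$ and $R^{\rm II}$ by the densities
$$\frac{h_\sigma1_{\{\sigma<\infty\}}}{\kappa L_\sigma}\qquad\text{and}\qquad\frac{h_\sigma1_{\{\sigma<\infty\}}}{\kappa(2-L_\sigma)},$$
respectively. The results are equivalent probability measures. Their conditional distributions from step $\sigma$ on are unchanged, and hence so is $\sigma'$. The geometric mean of the two densities is $1/\kappa$ on $\{\sigma<\infty\}$, so the left-hand side of (11) gets divided by $\kappa$. The bound $1/2$ for the new model is therefore (11).

Put $\sigma_0:=1$ and $\sigma_{q+1}:=\sigma_q'$. By (11), $\mathbb E[h_\infty;\sigma_q<\infty]\le2^{-q}$. In particular, almost surely some $\sigma_q$ is infinite.

Among disjoint windows starting in $[\sigma_j,\sigma_{j+1})$, those with $m<\sigma_{j+1}$ contribute at most $a$ to $V_{2,w}$. There is at most one other, and it contributes at most $4$. So $V_{2,w}\le(q+1)(a+4)$ when $\sigma_{q+1}=\infty$. It follows that
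$$\int2^{V_{2,w}/(2a+8)}\sqrt{dR^{\rm I}dR^{\rm II}}\le\sum_{q\ge0}2^{(q+1)/2}2^{-q}<4.9.$$

In a $t^*$-model, (3) shows that the value of $V_{2,w}$ for the reports is at most $6$ plus twice its value for the beliefs. By Corollary 3(b), from initial capital $5$ Sceptic can guarantee
$$\liminf_n\sqrt{\mathcal K^{\rm I}_n\mathcal K^{\rm II}_n}\ge2^{(V_{2,w}-6)/(4a+16)}.$$
Dividing the capitals by $5$ and taking logarithms gives (4).

*Part (b).* Sufficiency follows from (a), after rescaling $w$, using $d\le2$ and passing to stopped mixtures. For necessity, by Corollary 3(a) it is enough to give exact models with $V_{p,w}=\infty$ almost surely. We use two measures on $\{0,1\}^\infty$ and ordinary conditioning.

Let $p<2$. Take independent observations, the probability of $1$ at step $n$ being $1/2$ for Forecaster I and $1/2+n^{-1/p}/4$ for Forecaster II. The biases are square-summable, so the measures are equivalent by Kakutani's theorem. However, $\sum_nd(n,n+1)^p=\infty$.

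Let $W=\infty$. A *block* of order $0$ is a single step. A block of order $j\ge1$ is one step, its *head*, followed by two blocks of order $j-1$. Its length is $2^{j+1}-1$. Put $\beta_r:=4^{-r}$ and choose $J_r$ with
$$\beta_r^p\sum_{j=1}^{J_r}w(2^j)\ge2.$$
Divide time into consecutive blocks of orders $J_1,J_2,\dots$, called epochs, and declare them *active*. The observations are generated as follows.

- At the head of an active block, the observation is a fair coin toss for both forecasters. Outcome $0$ activates the first sub-block, and outcome $1$ activates the second.
- In the active block of order $0$ of epoch $r$, the probability of $1$ is $1/2$ for Forecaster I and $1/2+\beta_r$ for Forecaster II.
- All other observations are $0$.

The likelihood ratio has the form $\prod_r(1\pm2\beta_r)$, so the measures are equivalent.

Let $n$ be the head of an active block of order $j$ in epoch $r$. The window $[n,n+2^j)$ consists of this head and the first sub-block. It contains the biased step with conditional probability $1/2$, so $d(n,n+2^j)=\beta_r$. Those of these windows for which $y_n=1$ are disjoint. Hence
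$$V_{p,w}\ge\sum_r\beta_r^p\sum_{j=1}^{J_r}w(2^j)\,\varepsilon_{r,j},$$
where the $\varepsilon_{r,j}$ are independent fair bits. By symmetry, each epoch contributes at least $1$ with probability at least $1/2$. The epochs are independent, so the sum diverges almost surely. ∎

### 5.7 Proof of Theorem 6

Let $z^0$ be the zero sequence, and for $j\ge1$ let $z^j$ have its only $1$ in position $j+1$. For $x$ in the compact space $T:=\prod_{j\ge1}\{0,\dots,j\}$, let $\Gamma_x$ give mass $x_j4^{-j}$ to $z^j$ and the remaining mass, which is at least $5/9$, to $z^0$. Write $\Gamma:=\Gamma_{(1,1,\dots)}$.

In the play $\omega(x,x')$ both forecasters announce $\Gamma$ at step $1$. At step $2$ they announce $\Gamma_x$ and $\Gamma_{x'}$, respectively. Afterwards both announce $\delta_{z^0}$. Put
$$A:=\{\omega(x,x'):x_j+x'_j\to\infty\}.$$
This set is Borel.

In an exact model the martingale property gives $\int_Ax_j\,dR^{\rm I}\le1$ and $\int_Ax'_j\,dR^{\rm II}\le1$. By Fatou's lemma, $A$ is null for the minimum $R^{\rm I}\wedge R^{\rm II}$ of the two measures. By equivalence it is null for both.

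Suppose that $A\subseteq N^{\rm I}\cup N^{\rm II}$ with valid rejection regions. Call a probability measure $\nu$ on $T$ *tame* if $\int x_j\,d\nu\le1$ for all $j$. Consider the analytic sets
$$A^{\rm I}:=\{x:\exists x'\ \ \omega(x,x')\in N^{\rm I}\},\qquad A^{\rm II}:=\{x':\exists x\ \ \omega(x,x')\in N^{\rm II}\}.$$

*Both sets are null for every tame $\nu$.* By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), there is a universally measurable map $\psi:T\to T$ with $\omega(x,\psi(x))\in N^{\rm I}$ for $x\in A^{\rm I}$. Tameness gives $\int\Gamma_x\,d\nu\le\frac32\Gamma$, so $\Gamma':=2\Gamma-\int\Gamma_x\,d\nu$ is a probability measure.

Generate a play as follows. Both forecasters start with $\Gamma$. With probability $1/2$ they next announce $(\Gamma_x,\Gamma_{\psi(x)})$, where $x\sim\nu$, and otherwise they announce $(\Gamma',\Gamma')$. Then $y$ is drawn from $P^{\rm I}_2$, and both announce $\delta_y$ from then on. Forecaster I reports the true conditional distributions, and $N^{\rm I}$ has probability at least $\frac12\cdot\frac59\,\nu(A^{\rm I})$. So $\nu(A^{\rm I})=0$. The argument for $A^{\rm II}$ is the same.

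*Both sets lie in a Borel set $B$ that is null for every tame $\nu$.* For $Y\subseteq T$, let $\gamma(Y)$ be the minimum of $\sup_{\nu\text{ tame}}\nu(B')$ over the Borel sets $B'\supseteq Y$. This is a capacity. For an increasing sequence of sets, take the lower limit of their minimizing supersets. For a decreasing sequence of compact sets, use the compactness of the set of tame measures. Choquet's theorem gives $\gamma(A^{\rm I}\cup A^{\rm II})=0$, as required.

*No such $B$ exists.* Let $\mathcal U$ be the family of sets $S\subseteq\mathbb N$ such that every $x\in T$ tending to infinity along $S$ lies in $B$. (Every $x$ is regarded as tending to infinity along a finite set.) This family is coanalytic, so it has the Baire property. It is closed under taking supersets and under finite modifications.

For each $S$, either $S$ or its complement is in $\mathcal U$. Otherwise there would be $x,x'\notin B$ with $x_j+x'_j\to\infty$, and $\omega(x,x')$ would lie in $A$ but in neither rejection region. So $\mathcal U$ is not meagre. By the topological zero–one law (Kechris, 1995, Theorem 8.47), it is comeagre.

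For every comeagre family there are a partition of $\mathbb N$ into finite intervals $I_1<I_2<\cdots$ and a set $S_0$ such that the family contains every set agreeing with $S_0$ on infinitely many $I_r$ (Bartoszyński and Judah, 1995, Theorem 2.2.4). Hence $\mathcal U$ contains every union of infinitely many $I_r$.

Independently for each $r$, let $x$ equal $r$ throughout $I_r$ with probability $1/r$, and $0$ throughout $I_r$ otherwise. The distribution of $x$ is tame. By the Borel–Cantelli lemma, the first alternative occurs infinitely often almost surely. Then $x$ tends to infinity along a member of $\mathcal U$, and so $x\in B$. This contradicts the choice of $B$. ∎

## 6 Comparison with known results

### 6.1 Jeffreys's laws

The protocol, its agnostic version and the use of the geometric mean of capitals in long-term prediction come from Vovk (2023a). His two theorems are special cases of Theorem 4, which also gives the extension to infinite observation spaces that he lists as a direction for research. His strategies have the advantage of being explicit.

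For one-step-ahead prediction, Sceptic can guarantee
$$\ln\mathcal K^{\rm I}_n+\ln\mathcal K^{\rm II}_n\ge\frac14\sum_{m<n}d(m,m+1)^2$$
at every step; see Vovk (2009a) and Shafer and Vovk (2019, Sect. 10.7). Summability results for a fixed longer horizon are also known for Bayesians; see, for example, Huttegger et al. (2025). Inequality (4) has worse constants and concerns only the limiting capitals. On the other hand, it covers windows of all lengths chosen with hindsight, and its condition on the weights is exact even in the classical setting. Its proof combines the familiar grouping of intervals by dyadic scale with a restart argument of the John–Nirenberg type.

Tests that compare two experts through their likelihood ratio have been studied in economics (Al-Najjar and Weinstein, 2008; Kavaler and Smorodinsky, 2019). Corollary 3(c) treats a setting where that ratio is unavailable.

### 6.2 Duality theorems

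Equivalences between betting and probability go back to Ville (1939). The closest predecessor of Theorem 2 is Vovk (2009b), which shows that game-theoretic and measure-theoretic probability agree on analytic sets for one forecaster predicting one binary outcome ahead. Vovk (2023b, Theorem 4.2) proves an equivalence for one long-term forecaster over a finite time horizon, and Frongillo (2025) proves a general minimax theorem in finite time. Each of these involves a single capital.

The plan of combining Choquet's theorem with a game-theoretic form of Lévy's zero–one law (Shafer et al., 2012) is taken from Vovk (2009b). Stage 2 of Lemma 9 is a version of that law for several separate accounts. Choquet's theorem is also a standard tool in pathwise superhedging (Bartl et al., 2020). Fahim et al. (2019) combine it with bounds on portfolios, and Dolinsky and Soner (2014) relate transaction costs to approximate martingales. The Hilbert space selection in Stage 1 is a standard substitute for Komlós's theorem; see Beiglböck et al. (2012).

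The passage from one capital to a convex requirement on several is analogous to the passage from the minimax theorem to Blackwell's (1956) approachability theorem. Corollary 3(c) is a sequential relative of the Kraft–Le Cam theorem on testing composite hypotheses; see Larsson et al. (2026) for its general static form. Theorem 6 was suggested by Blackwell's (1980) theorem that no Borel function identifies limits in probability.

## 7 Conclusion

Theorem 2 reduces the search for Jeffreys's laws, and for their best constants, to calculations with equivalent probability measures. Its main disadvantage is that it relies on Choquet's theorem and so does not produce usable strategies.

Possible directions of further research are:

- Finding an explicit strategy for (4), and the best constants in it.
- Describing the enforceable requirements that are not convex, such as that one of the capitals should exceed a given finite threshold.
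- Determining whether universally measurable rejection regions can remove the need for rounding.
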